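# Maximizing Mixtures of Few Submodular Shells with Application to Maximum Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the number $M$ of components in a submodular shell mixture affects the quality of efficient inference. For weighted matroid rank components under a cardinality constraint, the worst-case ratio of the greedy algorithm is exactly $1-(1-1/M)^M$, which exceeds $1-1/e$ by $\Theta(1/M)$. For clustered facility location components, a much larger gain is possible. For every sufficiently large fixed $M$, we give a randomized polynomial-time algorithm with ratio $1-1/e+M^{-1/2-o(1)}$ under a knapsack constraint. We also show that no such algorithm beats $1-1/e+O(\sqrt{\log M/M})$ unless NP = RP. The same two bounds hold for maximum coverage with sets of size at most $M$.

## 1 Introduction

A set function $f:2^V\to\mathbb R$ is submodular if the gain $f(v\mid S)=f(S+v)-f(S)$ of an element $v\notin S$ never increases as $S$ grows. When $f$ is also monotone and $f(\emptyset)=0$, it can be maximized to within a factor $1-1/e$ under a cardinality or knapsack constraint [2, 3]. Improving this factor is NP-hard even for coverage functions [4].

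In [1], Lin and Bilmes score document summaries by a mixture $\sum_{i=1}^M w_if_i$ of submodular *shells*, which are rules that produce a submodular function from any document. Their risk bound depends on the number $M$ of shells and on the approximation ratio $\rho$ of inference, and they use the general value $\rho=1-1/e$. Some of their shells, however, are easy to maximize on their own. One example is the clustered facility location shell, which groups the sentences into clusters and counts the best selected sentence of each cluster. For such shells, all of the difficulty comes from mixing. Moreover, $M$ stays fixed while documents and summaries grow. It is therefore natural to ask: *what is the best achievable $\rho$ as a function of $M$?*

The closest earlier results concern coverage with sets of bounded size, where it is known that $1-1/e$ can be beaten [5, 6, 7]. For sets of size at most $M$, the largest gain we know of in that work has order $1/M$.

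In this paper we first show that order $1/M$ is exactly what the greedy algorithm gains on mixtures of weighted matroid rank functions (Theorem 1). Our main result is that, for clustered facility location shells, the optimal gain is $M^{-1/2+o(1)}$ unless NP = RP (Theorems 2 and 3). The algorithm rounds a linear program using correlated Gaussian variables. It makes no assumption on how the clusterings overlap.

## 2 Inference with Shell Mixtures

An instantiated mixture is a function $f=\sum_{i=1}^M f_i$ on a ground set $V$ of $n$ sentences, with the nonnegative weights absorbed into the components. Given costs $c_v>0$ and a budget $b$, the inference problem is

$$\mathrm{OPT}=\max\{f(S): c(S)\le b\},\qquad c(S)=\sum_{v\in S}c_v .$$

A cardinality constraint is the case $c_v=1$, $b=k$. We write $f(A\mid S)=f(A\cup S)-f(S)$. Logarithms are natural, and $\|\cdot\|$ denotes the operator norm of a matrix.

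**Weighted matroid rank components.** Given a matroid and nonnegative element weights, let $g(S)$ be the largest weight of an independent subset of $S$. These functions are $M^\natural$-concave [9].

**Definition 1** ($M^\natural$-concavity). *A function $g$ is $M^\natural$-concave if, for all $X,Y\subseteq V$ and $v\in X\setminus Y$, either $g(X)+g(Y)\le g(X-v)+g(Y+v)$, or some $o\in Y\setminus X$ satisfies $g(X)+g(Y)\le g(X-v+o)+g(Y+v-o)$.*

Every such function is submodular [8].

**Clustered facility location components.** Given a partition $\mathcal P$ of $V$ and rewards $r_v\ge0$, let $g(S)=\sum_{P\in\mathcal P}\max_{v\in S\cap P}r_v$, where an empty maximum is zero. Up to scaling this is Eqn. (6) of [1]. It is the weighted rank function of a partition matroid. A mixture of $M$ such components belongs to the following class.

**Definition 2** ($M$-sparse function). *A function is $M$-sparse if it is given as $f(S)=\sum_{j\in J}\max_{v\in S}r_{vj}$, where $r_{vj}\ge0$ and each $v$ has $r_{vj}>0$ for at most $M$ indices $j$. We call these indices clusters.*

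## 3 Greedy Inference

The greedy algorithm repeatedly adds a sentence of largest gain. With budget $k$, its classical ratio is $1-(1-1/k)^k$. For our mixtures, the number of components can take the place of the budget.

**Theorem 1.** *Let $f$ be a sum of $M$ monotone $M^\natural$-concave functions that vanish on $\emptyset$. Under any cardinality constraint, the greedy algorithm returns a set of value at least $\bigl(1-(1-1/M)^M\bigr)\mathrm{OPT}$. With adversarial tie-breaking this is attained, for every $M$, by a mixture of $M$ clustered facility location components.*

The proof is in Appendix A. It shows that every block of $k/M$ greedy steps closes a $1/M$ fraction of the remaining gap. The ratio is $1-1/e+\frac1{2eM}+O(M^{-2})$.

## 4 Inference Beyond the Greedy Ratio

### 4.1 Upper and lower bounds

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $M$. Given an $M$-sparse function and a knapsack constraint, a randomized algorithm returns a feasible set $S$ with*

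$$\mathbb E f(S)\ \ge\ \Bigl(1-\frac1e+\frac{\exp\bigl(-C\sqrt{\log M\log\log M}\bigr)}{\sqrt M}\Bigr)\mathrm{OPT}.$$

*Its expected running time is $n^{O(M^3)}$ times a polynomial in the input size. If every cost is at most $b/M^2$, the time is polynomial in the input size and $M$.*

**Theorem 3.** *There is an absolute constant $C'$ such that the following holds for all sufficiently large fixed $M$. Unless NP = RP, no randomized polynomial-time algorithm has expected ratio $1-1/e+C'\sqrt{\log M/M}$ for mixtures of $M$ clustered facility location components. This remains true with unit rewards and a cardinality constraint.*

The proofs are in Appendices C and D.

### 4.2 Correlated rounding

The algorithm solves a linear program, samples twice as many candidates as it can afford, and keeps half of them. Keeping each candidate independently gives the ratio $1-1/e$. The improvement comes from the following lemma.

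**Lemma 1.** *Let $U$ be a finite set, and let $(E_j)_{j\in J}$ be subsets of $U$ such that each element lies in at most $M$ of them. Let $2\le d\le p$ be integers, and put*

$$\Lambda=M^{1/(d-1)},\qquad \kappa=\frac{(\Lambda M)^{-1/2}}{2\pi^2\,d\,e^{d+1}\,4^d\,p^{2+d/2}} .$$

*Algorithm 1 returns a random set $T\subseteq U$ with the following properties.*

*(a) Each $u$ lies in $T$ with probability $1/2$, and $\operatorname{Var}\bigl(\sum_{u\in T}c_u\bigr)\le\frac34\sum_uc_u^2$ for all real numbers $c_u$.*

*(b) Every $E\subseteq U$ with $|E|\le p$ satisfies $\Pr[T\cap E=\emptyset]\le2^{-|E|}+e^{-p}$.*

*(c) Every $E_j$ with $|E_j|=d$ satisfies $\Pr[T\cap E_j=\emptyset]\le2^{-d}+e^{-p}-\kappa$.*

The algorithm needs one definition. For nonempty $g\subseteq U$, let $N(g)$ be the number of indices $j$ with $|E_j|=d$ and $g\subseteq E_j$. Thus $N(g)\le M$.

**Definition 3** (balanced set). *A set $h\subseteq U$ is balanced if $|h|\ge2$, $N(h)\ge1$, and*

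$$N(g)\,N(h\setminus g)\le\Lambda M\,N(h)^2\quad\text{for all }\emptyset\ne g\subsetneq h .$$

---

**Algorithm 1:** Correlated rounding.

**Input:** $U$, $(E_j)$, $M$, $d$, $p$. Put $t=2^{-d}(\Lambda M)^{-1/2}$, $L=e\,p^{d/2}$ and $\tau=1/(4\pi p^2)$.

1. Choose $s$ uniformly from $\{2,\dots,d\}$. Color the elements of $U$ independently and uniformly with $s$ colors, giving classes $U_1,\dots,U_s$. Let $\mathcal H$ be the family of balanced sets with exactly one element in each class.
2. Give each element $a$ of the middle classes $U_2,\dots,U_{s-1}$ an independent uniform sign $\chi_a$.
3. Form the $U_1\times U_s$ matrix
$$Y_{uu'}=t\sum_{h\in\mathcal H:\ u,u'\in h}\ \prod_{a\in h\setminus\{u,u'\}}\chi_a .$$
4. Obtain $W$ from $Y/L$ by replacing each singular value $\sigma$ with $\min(\sigma,1)$.
5. Let $R_{uu'}=-\tau\,(W_{uu'}+W_{uu'}^2)$. Draw a centered Gaussian vector $\xi$, indexed by $U_1\cup U_s$, with covariance $\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}$.

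**Return:** $T=\{a:\chi_a=-1\}\cup\{u:\xi_u\le0\}$.

---

All steps take time polynomial in the input size and $2^d$. As usual, we treat singular value decompositions and Gaussian sampling as exact operations.

### 4.3 Analysis

The proof of Lemma 1 is in Appendix B. Its plan is as follows.

The selections within $U_1$ are independent, as are those within $U_s$, so all interaction between them is carried by $R$. To first order, the probability of missing a set $E$ changes in proportion to the sum of the entries of $R$ inside $E$. The squared term in step 5 pays for all higher-order effects.

Correlations fixed in advance would not be enough. If every pair among $M$ elements interacts equally, the average pairwise correlation cannot fall below about $-1/M$. We therefore let the correlations depend on the signs $\chi$. This makes $Y$ behave like a random matrix, whose entries can have size about $M^{-1/2}$ while its norm stays small.

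Heavy overlaps among the $E_j$ could spoil this behavior. Balanced sets are those on which it survives, and every $E_j$ of size $d$ turns out to contain one.

## 5 Applications

### 5.1 Document summarization

The complement recall loss of [1] is modular and nonnegative, so it is itself a clustered facility location function with singleton clusters. Loss-augmented inference with $M$ of our components is thus inference with $M+1$. For weighted matroid rank shells under a cardinality constraint, the risk bound of [1] can therefore be applied with $\rho=1-(1-\frac1{M+1})^{M+1}$. Our theorems do not cover general diversity or fidelity shells.

### 5.2 Maximum coverage

A weighted coverage function whose sets have at most $M$ elements is $M$-sparse. The instances in Theorem 3 are unweighted coverage functions of this kind. Combining Theorems 2 and 3 gives the following.

**Corollary 1.** *Assume NP ≠ RP. For fixed $M$, let $\rho^*(M)$ be the supremum of the expected ratios achieved by randomized polynomial-time algorithms. Then, as $M\to\infty$,*

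$$\rho^*(M)=1-\frac1e+M^{-1/2+o(1)} .$$

*This holds for mixtures of $M$ clustered facility location shells and for maximum coverage with sets of size at most $M$, under either a cardinality or a knapsack constraint.*

## 6 Related work

Badanidiyuru, Kleinberg and Lee [5] improved the analysis of the greedy algorithm for sets of bounded size. The coverage case of Theorem 1 should be credited to them; our addition is the extension to $M^\natural$-concave components. Bhore, Chan and Manurangsi [7] beat $1-1/e$ on geometric and other structured set systems, generalizing the bounded-size case, for which they refer to [6]. Shioura [9] and Soma and Yoshida [10] study sums of $M^\natural$-concave functions, with guarantees that are not expressed through the number of summands. A sum of two such functions can be maximized exactly under a cardinality constraint by valuated matroid intersection [8].

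Gains of order $1/\sqrt D$ are familiar from constraint satisfaction with degree $D$. Håstad [11] beats a random assignment by $\Omega(1/D)$. Barak et al. [12] obtain $\Omega(1/\sqrt D)$ for odd parity constraints and for triangle-free instances, and observe that $1/D$ cannot be improved in general. Lemma 1 approaches the exponent $1/2$ for long monotone clauses without assuming triangle-freeness.

The closest technique is that of Räty and Tomon [13]. They find large cuts in 3-uniform hypergraphs by sampling one part and showing that the graph left on the other vertices has large spectral energy. Steps 2 to 4 of Algorithm 1 are a higher-order form of this idea. Their bound deteriorates with the maximum codegree, and balanced sets are what remove that dependence here. Gaussian orthant probabilities are used for hypergraph bisection in [14], and entrywise squares of spectral matrices are used for cuts in [15]. Lemma 4 below is a diagonal form of the iterated noncommutative Khintchine inequality [16].

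Our treatment of the knapsack constraint follows the enumerate-and-repair approach of [17]. Theorem 3 combines Feige's partition gadgets [4] with sparsification by sampling, as in Trevisan [18].

## 7 Conclusions

For clustered facility location shells, the number of components determines how far efficient inference can exceed $1-1/e$. The greedy algorithm gains $\Theta(1/M)$ under a cardinality constraint, while the optimal gain is $M^{-1/2+o(1)}$ unless NP = RP. The improvement is asymptotic: our guarantee overtakes the greedy one only for very large $M$. We leave open the subpolynomial factor between Theorems 2 and 3, and whether Theorem 2 extends to all weighted matroid rank components.

## Appendix A: Proof of Theorem 1

**An exchange inequality.** Let $g$ be monotone and $M^\natural$-concave. We claim that, for every set $S$, element $v$ and nonempty set $O$, some $o\in O$ satisfies

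$$g(O\mid S)\le g(o\mid S)+g(O-o\mid S+v).\tag{1}$$

If $v\in S$, any $o$ works by submodularity. If $v\in O$, take $o=v$. Otherwise apply Definition 1 with $X=S+v$ and $Y=S\cup O$. The second alternative is exactly (1). In the first alternative, submodularity gives, for any $o\in O$,

$$g(S+v)+g(S\cup O)\le g(S)+g((S\cup O)+v)\le g(S+o)+g\bigl((S\cup(O-o))+v\bigr),$$

which is again (1).

**The guarantee.** Run the greedy algorithm indefinitely, repeating old elements once $V$ is exhausted. Let $S_i$ be the set after $i$ steps and let $\delta_1\ge\delta_2\ge\dots\ge0$ be the gains. Let $O$ be optimal, so $|O|\le k$.

Fix an integer $i\ge0$. For each component $f_m$, apply (1) repeatedly with the greedy elements chosen at steps $i+1,i+2,\dots$. This gives a bijection $\pi_m:O\to\{1,\dots,|O|\}$ with

$$f_m(O\mid S_i)\le\sum_{o\in O}f_m\bigl(o\mid S_{i+\pi_m(o)-1}\bigr).$$

Put $\pi(o)=\min_m\pi_m(o)$. Each value of $\pi$ is taken by at most $M$ elements. By submodularity and the greedy rule,

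$$f(O\mid S_i)\le\sum_{o\in O}f\bigl(o\mid S_{i+\pi(o)-1}\bigr)\le\sum_{o\in O}\delta_{i+\pi(o)}\le\sum_{j=1}^k\delta_{i+\lceil j/M\rceil}.$$

Let $D(i)=f(O)-f(S_i)$, extended linearly between integers. This function is convex. The last sum equals $M\bigl(D(i)-D(i+k/M)\bigr)$, and $D(i)\le f(O\mid S_i)$. Hence

$$D(x+k/M)\le(1-1/M)\,D(x)$$

for every integer $x\ge0$. Between consecutive integers the left side is convex and the right side is linear, so the inequality holds for all real $x\ge0$. Applying it $M$ times gives $D(k)\le(1-1/M)^Mf(O)$.

**Tightness.** Let $k=M$ and $q=1-1/M$. Take sentences $o_1,\dots,o_M$ of reward $1$, and sentences $v_1,\dots,v_M$ with $v_j$ of reward $q^{j-1}$. Clustering $m$ pairs $v_j$ with $o_{j+m}$, with indices modulo $M$.

After $v_1,\dots,v_{j-1}$ are chosen, each $o_i$ has gain $M-\sum_{l<j}q^{l-1}=Mq^{j-1}$. This equals the gain of $v_j$, and no sentence has a larger gain. The algorithm may therefore choose all the $v_j$, obtaining $M^2(1-q^M)$. The $o_i$ have value $M^2$. ∎

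## Appendix B: Proof of Lemma 1

### B.1 Balanced sets

**Lemma 2.** *Every $E_j$ of size $d$ contains a balanced set.*

*Proof.* Put $h_0=E_j$. While $h_i$ has at least two elements and is not balanced, take a split violating Definition 3 and let $h_{i+1}$ be a part with at least half of the elements. The other part has $N\le M$, so $N(h_{i+1})>\Lambda N(h_i)^2$. Since $N(h_0)\ge1$, induction gives $\Lambda N(h_i)>\Lambda^{2^i}$ for $i\ge1$.

If the process reached a singleton $h_i$, we would have $2^i\ge d$ and so $N(h_i)>\Lambda^{d-1}=M$. This is impossible, so the process stops at a balanced set. ∎

Now fix $s$ and the coloring. Define a tensor on $U_1\times\dots\times U_s$ by $A(u_1,\dots,u_s)=t\,\mathbf 1[\{u_1,\dots,u_s\}\in\mathcal H]$. A *flattening* of $A$ is the matrix obtained by splitting the colors into two nonempty groups, one indexing rows and the other columns.

**Lemma 3.** *Every flattening of $A$ has norm at most $1$.*

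*Proof.* Let $\mu(g)=\sum_{h\in\mathcal H,\,h\supseteq g}N(h)$. Counting pairs $(j,h)$ with $g\subseteq h\subseteq E_j$ and $|E_j|=d$ shows that $\mu(g)\le2^dN(g)$. If $h\in\mathcal H$ has row part $g$ and column part $g'$, then Definition 3 gives

$$t\le\frac{2^{-d}N(h)}{\sqrt{N(g)N(g')}}\le\frac{N(h)}{\sqrt{\mu(g)\mu(g')}} .$$

For vectors $\alpha,\beta$, the Cauchy–Schwarz inequality now yields

$$\sum_{h\in\mathcal H}t\,|\alpha_g\beta_{g'}|\le\Bigl(\sum_{h\in\mathcal H}\frac{N(h)\alpha_g^2}{\mu(g)}\Bigr)^{1/2}\Bigl(\sum_{h\in\mathcal H}\frac{N(h)\beta_{g'}^2}{\mu(g')}\Bigr)^{1/2}\le\|\alpha\|_2\|\beta\|_2 .\qquad∎$$

### B.2 Truncation changes little

**Lemma 4.** *For every $u\in U_1$, we have $\mathbb E_\chi\bigl[(YY^\top)^p\bigr]_{uu}\le p^{pd}$.*

*Proof.* Expand the entry as a sum of products of $2p$ entries of $A$, taken along a closed walk from $u$ that alternates between $U_1$ and $U_s$. Each factor also has one index, and one sign, in each middle color. The product of the signs has expectation $1$ if every middle index occurs an even number of times, and $0$ otherwise.

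In the first case, for each middle color, the $2p$ factors can be perfectly matched so that matched factors have equal indices in that color. There are $((2p-1)!!)^{s-2}\le p^{pd}$ choices of these matchings. Since $A\ge0$, it suffices to fix the matchings and show that the sum over all consistent indices is at most $1$.

Evaluate this sum one factor at a time, starting with the unit vector $\mathbf e_u$. After each factor we hold a vector indexed by the current vertex of the walk and by the middle indices whose partners are still to come. The next factor sums over the current vertex and over its own indices matched to earlier factors. It creates the next vertex and its own indices matched to later factors.

This operation is a flattening of $A$ tensored with an identity, so it has norm at most $1$ by Lemma 3. The required sum is the $u$-th coordinate of the final vector, and is therefore at most $1$. ∎

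Let $\Delta=Y/L-W$. It has the same singular vectors as $Y$, and a singular value $\sigma$ of $Y$ becomes $(\sigma/L-1)_+\le(\sigma/L)^p$. Hence

$$\Delta_{uu'}^2\le(\Delta\Delta^\top)_{uu}\le L^{-2p}\bigl[(YY^\top)^p\bigr]_{uu}.$$

Lemma 4 and $L=e\,p^{d/2}$ give

$$\mathbb E_\chi|\Delta_{uu'}|\le e^{-p}.\tag{2}$$

### B.3 Orthant probabilities

**Lemma 5.** *Let $\xi\in\mathbb R^{m_1}$ and $\xi'\in\mathbb R^{m_2}$ be jointly Gaussian, each standard, with cross-covariance $Q$. If $m=m_1+m_2\le p$ and $\|Q\|\le1/p$, then*

$$\Pr[\xi>0,\ \xi'>0]\le2^{-m}\Bigl(1+\frac2\pi\sum_{u,u'}Q_{uu'}+2p^2\sum_{u,u'}Q_{uu'}^2\Bigr).$$

*Proof.* Let $F$ and $G$ be the indicators of the two positive orthants, and let $F_i,G_i$ be their Hermite components of degree $i$. Rotate both spaces so that $Q$ is diagonal. Mehler's formula then shows that components of different degrees are uncorrelated, and that

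$$|\mathbb E F_i(\xi)G_i(\xi')|\le\|Q\|^i\|F_i\|_2\|G_i\|_2 .$$

Degree zero contributes $2^{-m}$. In the original coordinates $F_1(\xi)=2^{-m_1}\sqrt{2/\pi}\sum_u\xi_u$, and similarly for $G_1$. So degree one contributes $2^{-m}\frac2\pi\sum Q_{uu'}$.

The indicator of a half-line has mean $1/2$ and variance $1/4$. Taking a product over coordinates gives

$$\sum_ip^{-i}\|F_i\|_2^2\le4^{-m_1}(1+1/p)^{m_1},$$

and similarly for $G$. For $i\ge2$ we have $\|Q\|^i\le p^2\|Q\|^2p^{-i}$. By Cauchy–Schwarz, these degrees contribute at most

$$p^2\|Q\|^2\,2^{-m}(1+1/p)^{m/2}\le2^{-m}\cdot2p^2\sum Q_{uu'}^2 .\qquad∎$$

### B.4 Completing the proof

Since $\|W\|\le1$, the matrix $(W_{uu'}^2)$ is nonnegative with row and column sums at most $1$, so its norm is at most $1$. Thus $\|R\|\le2\tau\le1/p$, and step 5 uses a valid covariance matrix.

*Part (a).* Condition on $s$ and the coloring. Within each of the three groups $U_1$, $U_s$ and $U_2\cup\dots\cup U_{s-1}$, the selections are independent fair bits. The conditional mean of $\sum_{u\in T}c_u$ is therefore always $\frac12\sum_uc_u$. The variance bound follows from $(x+y+z)^2\le3(x^2+y^2+z^2)$.

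*Parts (b) and (c).* Keep $s$ and the coloring fixed, and let $|E|\le p$. Below, sums run over $u\in E\cap U_1$ and $u'\in E\cap U_s$. Put $\lambda=2\tau/\pi=1/(2\pi^2p^2)$. Since $R_{uu'}^2\le4\tau^2W_{uu'}^2$ and $8p^2\tau^2=\lambda$, we have

$$\tfrac2\pi R_{uu'}+2p^2R_{uu'}^2\le-\lambda W_{uu'} .$$

Let $X=\prod_a(1+\chi_a)$, where $a$ runs over the middle elements of $E$. Lemma 5, applied to the corresponding submatrix of $R$, gives

$$\Pr[T\cap E=\emptyset\mid\chi]\le2^{-|E|}X\Bigl(1-\lambda\sum W_{uu'}\Bigr).$$

We have $\mathbb EX=1$ and $0\le2^{-|E|}X\le1$. A product of distinct signs, multiplied by $X$, has expectation $1$ if all of its elements lie in $E$, and $0$ otherwise. Hence

$$\mathbb E_\chi\Bigl[X\sum Y_{uu'}\Bigr]=t\,|\{h\in\mathcal H:h\subseteq E\}| .$$

Substitute $W=Y/L-\Delta$ and use (2). There are at most $p^2$ pairs $(u,u')$ and $\lambda p^2\le1$, so

$$\Pr[T\cap E=\emptyset]\le2^{-|E|}+e^{-p}-2^{-|E|}\frac{\lambda t}{L}\,|\{h\in\mathcal H:h\subseteq E\}| .\tag{3}$$

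Averaging over $s$ and the coloring proves (b).

For (c), Lemma 2 gives a balanced set $h\subseteq E_j$. It lies in $\mathcal H$ with probability

$$\frac1{d-1}\cdot\frac{|h|!}{|h|^{|h|}}\ge\frac{e^{-d}}d .$$

The last term of (3) therefore has expectation at least $2^{-d}\lambda te^{-d}/(dL)=\kappa$. ∎

## Appendix C: Proof of Theorem 2

Take

$$p=\lceil\log M\rceil,\qquad d=1+\Bigl\lceil\sqrt{\log M/\log\log M}\Bigr\rceil,\qquad\gamma=\frac{\kappa}{e^2\,d!}.$$

Then $\gamma\ge M^{-1/2}\exp\bigl(-O(\sqrt{\log M\log\log M})\bigr)$. For large $M$ we have $p\ge\max(d,14)$ and $12/M\le\gamma\le0.1$. We prove the ratio $1-1/e+\gamma-6/M$, which is at least $1-1/e+\gamma/2$.

In C.1 and C.2 we assume that $c_v\le\delta b$ for all $v$, where $\delta=M^{-2}$.

### C.1 Rounding the linear program

Solve

$$\mathrm{LP}=\max\Bigl\{\sum_{v,j}r_{vj}z_{vj}:\ 0\le z_{vj}\le x_v\le1,\ \ \sum_vz_{vj}\le1,\ \ \sum_vc_vx_v\le b\Bigr\},$$

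with $z_{vj}=0$ whenever $r_{vj}=0$. Clearly $\mathrm{LP}\ge\mathrm{OPT}$.

Independently for each $v$, create a $\mathrm{Poisson}(2x_v)$ number of copies of $v$. Let $U$ be the set of all copies. Put each copy of $v$ into $E_j$ with probability $z_{vj}/x_v$, independently for all copies and clusters. Each copy lies in at most $M$ of the $E_j$. Run Algorithm 1, and let $S$ be the set of sentences that have a copy in $T$.

For $\theta>0$, let $E_{j\theta}$ consist of the copies in $E_j$ whose reward for $j$ is at least $\theta$. Put $Z_{j\theta}=\sum_{v:\,r_{vj}\ge\theta}z_{vj}\le1$. Then

$$f(S)\ge\sum_j\int_0^\infty\mathbf 1[T\cap E_{j\theta}\ne\emptyset]\,d\theta,\qquad\mathrm{LP}=\sum_j\int_0^\infty Z_{j\theta}\,d\theta .\tag{4}$$

Fix $j$ and $\theta$, and write $E=E_{j\theta}$ and $Z=Z_{j\theta}$. The sizes $|E|$ and $|E_j\setminus E|$ are independent Poisson variables. The first has mean $2Z$, and the two means sum to at most $2$. Consequently:

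- $\mathbb E\,2^{-|E|}=e^{-Z}$ and $\Pr[E\ne\emptyset]\le2Z$;
- $\Pr[|E|>p]\le(2Z)^{p+1}/(p+1)!\le Ze^{-p}$, because $p+1\ge2e^2$;
- $\Pr[E=E_j\text{ and }|E|=d]\ge e^{-2}(2Z)^d/d!$.

Apply Lemma 1(b) when $1\le|E|\le p$, and Lemma 1(c) when $E=E_j$ has size $d$. This gives

$$\Pr[T\cap E\ne\emptyset]\ge1-e^{-Z}+\gamma(2Z)^d-3Z/M .$$

If $Z\ge1/2$, then $1-e^{-Z}\ge(1-1/e)Z$ and $(2Z)^d\ge Z$. If $Z<1/2$, then $1-e^{-Z}\ge\frac34Z\ge(1-1/e+\gamma)Z$. In both cases the probability is at least $(1-1/e+\gamma-3/M)Z$. By (4),

$$\mathbb Ef(S)\ge(1-1/e+\gamma-3/M)\,\mathrm{LP}.\tag{5}$$

### C.2 Restoring the budget

Let $K\ge c(S)$ be the total cost of the copies in $T$. By Lemma 1(a) and the law of total variance, $\mathbb EK\le b$ and

$$\operatorname{Var}K\le\tfrac12\sum_vx_vc_v^2+\tfrac32\sum_vx_vc_v^2\le2\delta b^2 .$$

Thus $\mathbb E(K-b)_+\le\sqrt{2\delta}\,b$.

If $c(S)\le b$, return $S'=S$. Otherwise, list $S$ in any order and let $m_v$ be the gain of $v$ over its predecessors. These gains sum to $f(S)$, and by submodularity every subset of $S$ has value at least the sum of its $m_v$. Sort $S$ by decreasing $m_v/c_v$ and return the longest feasible prefix $S'$.

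This prefix costs at least $(1-\delta)b$, so $f(S')\ge f(S)(1-\delta)b/c(S)$. Since $f(S')\le\mathrm{OPT}$,

$$f(S)-f(S')\le\frac{(K-b)_++\delta b}{(1-\delta)b}\,\mathrm{OPT}.$$

For large $M$, the expectation of the right side is at most $(2/M)\,\mathrm{OPT}$. Together with (5), this gives the ratio $\alpha=1-1/e+\gamma-5/M$.

### C.3 General costs

For each feasible set $Q$ with $|Q|\le M^3$, apply the preceding algorithm to $f(\cdot\mid Q)$. Use the budget $b'=b-c(Q)$ and only the sentences outside $Q$ of cost at most $b'/M^2$. This function is $M$-sparse, with rewards $(r_{vj}-\max_{v'\in Q}r_{v'j})_+$. Add $Q$ to the result, and return the best set found.

Let $O$ be optimal. If $|O|\le M^3$, the choice $Q=O$ succeeds. Otherwise split the $M^3$ most expensive elements of $O$ into $M$ groups of size $M^2$, and let $O'$ be the rest of $O$. By submodularity, some group $G$ has $f(G\mid O\setminus G)\le\mathrm{OPT}/M$. Let $Q$ be the union of the other groups.

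Then $b'\ge c(G)+c(O')$, and $c(G)\ge M^2c_v$ for every $v\in O'$. So $O'$ is feasible in the residual instance, and this choice of $Q$ has expected value at least

$$f(Q)+\alpha f(O'\mid Q)\ge\alpha f(O\setminus G)\ge(\alpha-1/M)\,\mathrm{OPT}.\qquad∎$$

## Appendix D: Proof of Theorem 3

A Label Cover instance consists of a left-regular bipartite graph on $\mathcal X\cup\mathcal Y$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{xy}:\Sigma\to\Sigma'$ for each edge. An edge is satisfied if $\pi_{xy}$ sends the label of $x$ to the label of $y$.

We use the following consequence of the PCP theorem and parallel repetition [19]. There is an absolute constant $C_0$ such that, for each fixed $M\ge2$, it is NP-hard to distinguish satisfiable instances from those in which at most a $1/M$ fraction of the edges can be satisfied, even when both alphabets have size at most $M^{C_0}$.

Duplicating all left vertices equally often does not change the optimum. We may therefore assume that $k=|\mathcal X|\ge M|\mathcal Y|\log|\Sigma'|$.

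**Construction.** The sentences are the pairs $(x,a)\in\mathcal X\times\Sigma$. They have unit rewards, and the budget is $k$. Each clustering $i=1,\dots,M$ is generated independently, with clusters named by the elements of $\mathcal X$.

1. Each $x$ independently chooses a uniform neighbor $y_i(x)$. Put $\Gamma_{iy}=\{x:y_i(x)=y\}$.
2. For each $y\in\mathcal Y$ and $\sigma\in\Sigma'$, draw an independent uniform permutation $\psi_{iy\sigma}$ of $\Gamma_{iy}$.
3. Put $(x,a)$ in the cluster $\psi_{iy\sigma}(x)$, where $y=y_i(x)$ and $\sigma=\pi_{xy}(a)$.

The mixture $f(S)$ counts the clusters that $S$ meets, over all $M$ clusterings.

**Completeness.** Select the $k$ sentences given by a satisfying labeling. Within each $\Gamma_{iy}$ they all use the same permutation, so they meet every cluster. Thus $\mathrm{OPT}=kM$.

**Soundness.** Put $\varepsilon=\sqrt{(\log|\Sigma|+5)/M}$. There are at most $(e|\Sigma|)^k$ sets $S$ with $|S|\le k$. For such a set, let $S_x=\{a:(x,a)\in S\}$. Given $\phi:\mathcal Y\to\Sigma'$, say that $x$ *agrees with $\phi$ at $y$* if $\phi(y)\in\pi_{xy}(S_x)$.

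For every $S$ and $\phi$,

$$\sum_x\Pr_{y\sim x}[x\text{ agrees with }\phi\text{ at }y]\le2k/\sqrt M,$$

where $y$ is a uniform neighbor of $x$. Indeed, at most $k/\sqrt M$ vertices have $|S_x|>\sqrt M$. If the others contributed more than $k/\sqrt M$, choosing their labels uniformly from $S_x$ would satisfy more than a $1/M$ fraction of the edges in expectation.

For fixed $S$ and $\phi_1,\dots,\phi_M$, the number of pairs $(i,x)$ for which $x$ agrees with $\phi_i$ at $y_i(x)$ is a sum of $kM$ independent indicators. By Hoeffding's inequality, it exceeds

$$H=(2/\sqrt M+\varepsilon)\,kM$$

with probability at most $e^{-2\varepsilon^2kM}$. There are at most $e^k$ tuples $(\phi_i)$. By a union bound, with probability at least $1-e^{-8k}$ this count is at most $H$ for all $S$ and all tuples. Fix an outcome of step 1 with this property.

Now fix $S$, and consider a nonempty $\Gamma_{iy}$. Let $q_{iy\sigma}$ be the fraction of its vertices $x$ with $\sigma\in\pi_{xy}(S_x)$, and let $\ell_{iy}=\sum_\sigma q_{iy\sigma}$. The permutation $\psi_{iy\sigma}$ sends these vertices to a uniform subset of $\Gamma_{iy}$ of the same size. Since $1-q\ge e^{-q}(1-q^2)$ on $[0,1]$, each cluster in $\Gamma_{iy}$ is missed with probability

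$$\prod_\sigma(1-q_{iy\sigma})\ge e^{-\ell_{iy}}\Bigl(1-\sum_\sigma q_{iy\sigma}^2\Bigr)\ge e^{-\ell_{iy}}-\max_\sigma q_{iy\sigma}.$$

For each $i$ we have $\sum_y|\Gamma_{iy}|=k$ and $\sum_y|\Gamma_{iy}|\ell_{iy}\le|S|\le k$. Jensen's inequality gives $\sum_y|\Gamma_{iy}|e^{-\ell_{iy}}\ge k/e$. Taking $\phi_i(y)$ to be a maximizing $\sigma$ shows that $\sum_{i,y}|\Gamma_{iy}|\max_\sigma q_{iy\sigma}\le H$. Therefore, over the random permutations,

$$\mathbb Ef(S)\le(1-1/e)kM+H .$$

The membership indicators of a uniform subset of fixed size are negatively associated. This property is preserved by taking independent families and by applying increasing functions to disjoint groups of variables [20]. Hence the $kM$ indicators that $S$ meets each cluster are negatively associated, and Hoeffding's inequality applies to their sum [21].

A second union bound over $S$ shows that, with probability at least $1-2e^{-8k}$ overall,

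$$\mathrm{OPT}\le\bigl(1-1/e+2/\sqrt M+2\varepsilon\bigr)kM=\Bigl(1-1/e+O\bigl(\sqrt{\log M/M}\bigr)\Bigr)kM .$$

For sufficiently large $C'$, repeating an algorithm with the ratio in Theorem 3 a constant number of times would distinguish the two cases. This gives NP ⊆ BPP, and hence NP = RP. ∎
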